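\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{ORCHARD Is Not 2.39-Competitive: Its Exact Ratio, and a Simple Repair for Unlimited Charging Rates or a Common Departure Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A station that charges plug-in electric vehicles (PEVs) at quadratic cost must choose its rates before it knows the future arrivals. Tang, Bi and Zhang stated that their online algorithm ORCHARD is $2.39$-competitive with speed-up factor $q=1.46$. An instance with three PEVs refutes this statement. We give a short proof that, for general charging profiles, the competitive ratio of ORCHARD is exactly $4q^2$, which is about $8.53$ at $q=1.46$. We then modify the algorithm so that it updates its rates continuously and serves the PEVs of least laxity first. If the individual rates are unlimited, or if all PEVs depart at the same time, the modified algorithm is $q^2/(2q-2)$-competitive for every $q>1$. This bound is below $2.32$ at $q=1.46$ and equals $2$ at $q=2$, and its proof needs no numerical optimization. We do not obtain the ratio $2.39$ when both the rate limits and the departure times are arbitrary.
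\end{abstract}

\section{INTRODUCTION}
\subsection{Background and Contributions}
A parked PEV usually leaves the charging station some freedom over when to deliver its energy. With a convex generation cost, the station should use this freedom to flatten the total load. An online station also has a reason to charge early, since later arrivals may compete for the remaining time. The ORCHARD algorithm of Tang, Bi and Zhang \cite{tbz} therefore computes the best schedule for the PEVs already present and raises its total rate by a factor $q$. The main theorem of \cite{tbz} asserts a competitive ratio of $2.39$ for $q=1.46$.

Our aim was to simplify the proof of that theorem. However, \emph{the theorem is false as stated}, so it has no proof at full strength. ORCHARD can spend almost all of its additional rate on a PEV that leaves much later, and it then pays for the speed-up without relieving the urgent PEVs. We prove two replacements.
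\begin{enumerate}
\item Theorem~\ref{thm:exact} keeps the algorithm and the full model, and corrects the constant. For every $q\ge1$, the competitive ratio of ORCHARD is exactly $4q^2$.
\item Theorem~\ref{thm:repair} recovers the constant, but for a modified algorithm and under a restriction. If there are no individual rate limits, or if there is a common departure time, a least-laxity version of ORCHARD is $q^2/(2q-2)$-competitive for $q>1$. At $q=1.46$ this is less than $2.39$.
\end{enumerate}
The simplification behind Theorem~\ref{thm:repair} is to treat one rate level at a time. The potential of a level is a maximum of finitely many elementary functions. There is no sequence of critical intervals to maintain and no system of parameters to optimize. The proof uses only the feasibility of the offline schedule.

\subsection{Related Work}
Without rate limits, the problem is deadline speed scaling with quadratic power. Yao, Demers and Shenker \cite{yds} introduced this model and the Optimal Available (OA) algorithm. The competitive ratio of OA is $4$, with the lower bound in \cite{yds} and the upper bound in \cite{bkp}. Winschermann et al.\ \cite{win} extended this result to individual rate limits, which is the case $q=1$ of Theorem~\ref{thm:exact}. Our lower bound adds one PEV to a geometric version of the instance in \cite{yds}. Our upper bound follows the familiar analysis of greedy load balancing \cite{awerbuch,gkp}.

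The closest predecessor of Theorem~\ref{thm:repair} is the analysis of qOA by Bansal, Chan, Katz and Pruhs \cite{bckp}. They bound its ratio by about $2.39$, using a potential built from critical intervals of excess work and a numerical choice of parameters. The argument of \cite{tbz} is adapted from theirs. Without rate limits our modified algorithm \emph{is} qOA, so Theorem~\ref{thm:repair} gives a short proof of their quadratic bound and lowers it to $2$. We know of no earlier bound of $2$ for qOA.

We take from \cite{bkp,bckp} the idea of a potential that compares online and offline residual work. The set function in our potential is a cut deficit in the flow model of preemptive scheduling \cite{horn}. Integration over levels is a standard device. So is least-laxity-first scheduling, which is applied to PEVs in, e.g., \cite{sllf}.

Section~\ref{sec:model} sets up the offline problem. Section~\ref{sec:online} gives the counterexample and the exact ratio. Section~\ref{sec:repair} analyzes the modified algorithm, and Section~\ref{sec:end} concludes.

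\section{Offline Optimal PEV Charging}\label{sec:model}
\subsection{Problem Formulation}
Finitely many PEVs visit the station during $[0,T]$, and they are numbered in order of arrival. PEV $i$ has arrival time $r_i$, departure time $e_i>r_i$, rate limit $U_i>0$ and demand $D_i\le U_i(e_i-r_i)$. A feasible schedule consists of rates $x_i(t)\in[0,U_i]$ that vanish outside $[r_i,e_i)$ and satisfy $\int x_i=D_i$. With total rate $s=\sum_i x_i$ and constants $a\ge0$, $b>0$, its cost is
\begin{equation}\label{cost}
\Psi=\int_0^T(as+bs^2)\,dt=a\sum_iD_i+b\|s\|^2 .
\end{equation}
Norms and inner products are those of $L^2[0,T]$. We fix an optimal offline schedule $(y_i)$, with total rate $y$ and cost $\Psi^*$.

\subsection{Model Transformation}
By (\ref{cost}), an optimal schedule minimizes $\|s\|^2$. Averaging each rate between consecutive arrival or departure instants preserves feasibility and does not raise the cost. We therefore take optimal schedules to be constant on these intervals. The optimal total rate is unique by strict convexity, and it has the following standard monotonicity property.

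\begin{lemma}\label{lem:mono}
Suppose two instances differ only in their demands, with $0\le D_i\le D_i'$ for all $i$. Then their optimal total rates satisfy $p\le p'$ pointwise.
\end{lemma}

\emph{Proof:} Let $x,x'$ be optimal schedules, and suppose that the union of intervals $B=\{p>p'\}$ is nonempty. Some PEV $i$ has $\int_Bx_i>\int_Bx_i'$. Since $D_i\le D_i'$, there are $u\in B$ and $v\notin B$ with $x_i(u)>x_i'(u)$ and $x_i(v)<x_i'(v)$. In $x$, some charge of PEV $i$ can be moved from $u$ to $v$, so optimality gives $p(u)\le p(v)$. In $x'$, it can be moved from $v$ to $u$, so $p'(v)\le p'(u)$. Hence $p(u)\le p(v)\le p'(v)\le p'(u)$, which contradicts $u\in B$. \hfill$\blacksquare$

\section{The Original Online Algorithm}\label{sec:online}
\subsection{Online Charging and Performance Metric}
An online algorithm learns $(e_i,U_i,D_i)$ at time $r_i$.
\begin{definition}
An online algorithm is $c$-competitive if, for some constant $C$, its cost is at most $c\Psi^*+C$ on every instance. Its competitive ratio is the infimum of such $c$.
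\end{definition}

For $c\ge1$, the bound $\|s\|^2\le c\|y\|^2$ implies $\Psi\le c\Psi^*$. In our lower-bound instances, multiplying all demands and limits by $\lambda$ multiplies all rates by $\lambda$. As $\lambda\to\infty$, both $C$ and the linear term of (\ref{cost}) become negligible. Thus we need only compare $\|s\|^2$ with $\|y\|^2$.

\subsection{The OA and ORCHARD Algorithms}
Let $\mathcal I_t$ be the set of PEVs that have arrived and are unfinished at time $t$. An \emph{OA plan} at time $t$ is an optimal schedule on $[t,T]$ for their residual demands, constant between their departure times.

Whenever a PEV arrives or finishes, ORCHARD \cite[Algorithm~1]{tbz} computes an OA plan. Let $\bar x_i$ be the rates in the first interval of the plan, and put $\bar s=\sum_i\bar x_i$ and $\hat s=\min\{q\bar s,\sum_iU_i\}$, with all sums over $\mathcal I_t$. Until the next such event, PEV $i$ is charged at rate
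\begin{equation}\label{rule}
x_i=\min\Big\{\bar x_i+\frac{U_i-\bar x_i}{\sum_j(U_j-\bar x_j)}\cdot\frac{q-1}{q}\,\hat s,\ U_i\Big\},
\end{equation}
where $x_i=U_i$ if the denominator is zero. Consequently
\begin{equation}\label{facts}
x_i\ge\bar x_i\quad\text{and}\quad s\le q\bar s,
\end{equation}
and $s=q\bar s$ whenever $q\bar s\le\sum_iU_i$. The next event occurs by the end of the first interval, because the PEV that departs first has finished by then.

\begin{example}\label{ex}
Let $q=1.46$ and take the following PEVs.
\[
\begin{array}{c|cccc}
i&r_i&e_i&D_i&U_i\\\hline
1&0&102&2&100\\
2&0&2&2&2\\
3&1&2&2&2
\end{array}
\]
Charging PEV 2 on $[0,1)$, PEV 3 on $[1,2)$ and PEV 1 on $[2,102)$, each at a constant rate, shows that $\|y\|^2\le8.04$.

At time $0$, the OA plan postpones PEV 1 and gives PEV 2 rate $1$. ORCHARD runs at total rate $1.46$, but (\ref{rule}) gives PEV 2 only $1+\delta$, where $\delta=0.46/101$. No PEV finishes by time $1$.

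At time $1$, the OA rates are $(0,1-\delta,2)$, so the total rate becomes $1.46(3-\delta)>4.37$. The three residual demands are at least $1.54$, $0.995$ and $2$. The three rates are at most $1.38$, $1.01$ and $2$. No event therefore occurs before time $1.98$, and
\[
\|s\|^2>1.46^2+0.98\cdot4.37^2>20.8>2.58\,\|y\|^2 .
\]
Hence ORCHARD is not $2.39$-competitive.
\end{example}

The example involves no tie-breaking. It also works with identical rate limits, since PEV 1 can be split into $50$ equal PEVs of limit $2$. The proof in \cite{tbz} fails at its equations (58)--(59). They credit the whole online rate to the most urgent interval, whereas (\ref{rule}) may spend part of it elsewhere.

\subsection{Derivation of the Exact Competitive Ratio}
\begin{theorem}\label{thm:exact}
For every $q\ge1$, the competitive ratio of ORCHARD is exactly $4q^2$.
\end{theorem}

\emph{Proof:} \emph{Upper bound.} Insert simultaneous arrivals one at a time. Let $p_i^-$ and $p_i^+$ be the total rates of the OA plans at time $r_i$ just before and just after PEV $i$ is inserted, extended by zero before $r_i$. Then $p_1^-=0$, and $p_i^-\le p_i^+$ by Lemma~\ref{lem:mono}.

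The remaining part of an optimal plan is optimal for its own residual demands. By (\ref{facts}), ORCHARD's residual demands are no larger than these. Lemma~\ref{lem:mono} thus shows that replanning between arrivals can only lower the planned total rate. Hence $p_{i+1}^-\le p_i^+$ and $s\le qH$, where $H=\max_ip_i^+$.

Each difference $(p_i^+)^2-(p_i^-)^2$ is nonnegative, and the first $k$ of them sum to at least $(p_k^+)^2$. Therefore
\[
\|H\|^2\le\sum_i\big(\|p_i^+\|^2-\|p_i^-\|^2\big)\le2\sum_i\langle p_i^+,p_i^+-p_i^-\rangle .
\]
Now $p_i^+$ has minimum norm in a convex set that contains $p_i^-+y_i$, so $\langle p_i^+,p_i^-+y_i-p_i^+\rangle\ge0$. It follows that
\[
\|H\|^2\le2\sum_i\langle p_i^+,y_i\rangle\le2\langle H,y\rangle\le2\|H\|\|y\| ,
\]
and so $\|s\|^2\le4q^2\|y\|^2$.

\emph{Lower bound.} Fix $\rho\in(0,1)$ and $n\ge1$, and put $t_k=1-\rho^{2k}$. For $0\le k<n$, a short-stay PEV arrives at $t_k$ and departs at $1$, with demand $d_k=(1-\rho^2)\rho^k$ and limit $\rho^{-k}$. One long-stay PEV is present on $[0,L)$, with demand $2q$ and a large limit $M$. Choose $L$ so that $4q^2/(L-1)=1-\rho^2$.

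Offline, we can charge the $k$th short-stay PEV at its limit on $[t_k,t_{k+1})$, and the long-stay PEV uniformly on $[1,L)$. This gives $\|y\|^2\le(n+1)(1-\rho^2)$.

The OA plan at $t_k$ spreads each short-stay residual demand uniformly over $[t_k,1)$. These rates sum to at least $1-\rho^2>2q/(L-1)$, so the plan postpones the long-stay PEV. Let $M\to\infty$. The additional rate that (\ref{rule}) gives to the short-stay PEVs tends to zero. By induction on $k<n$, the $j$th of them has limiting rate $d_j/(1-t_j)=(1-\rho^2)\rho^{-j}$ on $[t_k,t_{k+1})$ for all $j\le k$.

For large $M$, no completion interrupts this induction. Indeed, in the limit each short-stay PEV is unfinished at $t_n<1$, and the long-stay PEV has received at most $(q-1)\sum_kd_k<2q$. The total rate on $[t_k,t_{k+1})$ thus tends to $q(1+\rho)(1-\rho^{k+1})\rho^{-k}$, and
\[
\liminf_{M\to\infty}\frac{\|s\|^2}{\|y\|^2}\ge\frac{q^2(1+\rho)^2}{n+1}\sum_{k=0}^{n-1}(1-\rho^{k+1})^2 .
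\]
Letting $n\to\infty$ and then $\rho\to1$ gives $4q^2$. Rescaling time fits these instances into any prescribed horizon $T$. \hfill$\blacksquare$

\section{A Modified Algorithm for Unlimited Rates or a Common Departure Time}\label{sec:repair}
In this section $q>1$, and we assume one of the following.
\begin{enumerate}
\item[(A)] There are no rate limits, i.e., $U_i=\infty$ for all $i$.
\item[(B)] The limits are finite and arbitrary, and $e_i=T$ for all $i$.
\end{enumerate}

\subsection{Algorithm Description}
Let $R_i(t)$ be the residual demand of PEV $i$. Its \emph{laxity} is $\ell_i=e_i-t-R_i/U_i$. For $A\subseteq\mathcal I_t$, write $R(A)$, $U(A)$ and $x(A)$ for the corresponding sums over $A$, and $e(A)$ for the latest departure in $A$. The algorithm idles if $\mathcal I_t$ is empty. At every other instant it acts as follows.

\textit{Step 1:} Compute
\begin{equation}\label{oa}
p=\max_{e>t}\frac{R(\{i\in\mathcal I_t:e_i\le e\})}{e-t},
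\end{equation}
which under (A) or (B) is the current OA rate.

\textit{Step 2:} Use the total rate $s=\min\{qp,U(\mathcal I_t)\}$, as in ORCHARD.

\textit{Step 3:} Distribute $s$ in increasing order of laxity, serving each PEV up to its limit. Under (A), break ties by index. Under (B), tied PEVs share in proportion to their limits.

Ties in laxity persist, and the order is never reversed. So there are finitely many arrivals, completions and new ties. Between them, the residual demands solve a differential equation with a locally Lipschitz right-hand side.

The schedule is feasible. Under (A), fix $e$ and let $W$ be the numerator in (\ref{oa}). Between arrivals, $W'=-s\le-W/(e-t)$ while $W>0$. Hence $W/(e-t)$ does not increase, the rates are bounded, and $W$ vanishes by time $e$. Under (B), the limits of the PEVs with $\ell_i\le0$ sum to at most $\min\{p,U(\mathcal I_t)\}\le s$. These PEVs are charged at their limits, so no laxity becomes negative.

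Call a set of the form $\{i\in\mathcal I_t:\ell_i<\lambda\}$ a \emph{prefix}. The rule and its feasibility give
\begin{align}
&p\le s\le qp,\label{speed}\\
&R(A)\le(e(A)-t)\min\{p,U(A)\}\quad\text{for }A\ne\emptyset,\label{density}\\
&x(A)=\min\{s,U(A)\}\quad\text{for every prefix }A.\label{prefix}
\end{align}

\subsection{Derivation of Competitive Ratio}
Put $\kappa=2q-1$ and $\eta=1-1/\kappa$. Let $y^t=\sum_{i:r_i\le t}y_i$ be the offline load of the PEVs known at time $t$. For a level $\gamma>0$, define the capacity
\begin{equation}\label{capacity}
\begin{aligned}
m_t(u)&=\min\{\gamma/\kappa+y^t(u),\ \gamma\}\\
&=\gamma/\kappa+y^t(u)-(y^t(u)-\eta\gamma)^+ ,
\end{aligned}
\end{equation}
which always lies between $\gamma/\kappa$ and $\gamma$. For a set $A$ of PEVs that have arrived, let $U_A(u)=\sum_{i\in A:\,e_i>u}U_i$ and
\[
f_A(t)=\sum_{i\in A}R_i(t)-\int_t^T\min\{m_t(u),U_A(u)\}\,du .
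\]
The potential of level $\gamma$ is
\[
\Phi_\gamma(t)=\max_Af_A(t)\ \ge\ f_\emptyset(t)=0 .
\]
It measures the residual demand that does not fit under the capacity. Removing a finished PEV from $A$ cannot lower $f_A$, so some subset of $\mathcal I_t$ attains the maximum.

The theorem rests on two lemmas. The first holds for every feasible schedule and uses neither (A) nor (B).

\begin{lemma}\label{lem:level}
If $A(t)\subseteq\mathcal I_t$ is a measurable choice of maximizer at level $\gamma$, then
\[
\int_0^T\!\big[x(A(t))-\min\{\gamma,U(A(t))\}\big]dt\le\int_0^T\!(y-\eta\gamma)^+dt .
\]
\end{lemma}

\emph{Proof:} Insert arrivals one at a time. When PEV $j$ arrives, let $\Delta_j$ be the increase of the function $(y^t-\eta\gamma)^+$. By (\ref{capacity}), the capacity increases by $y_j-\Delta_j$, which lies between $0$ and $U_{\{j\}}$. If $j\notin A$, then $f_A$ does not increase. If $j\in A$, the new integrand for $A$ exceeds the old one for $A\setminus\{j\}$ by at least $y_j-\Delta_j$, while the demand is larger by $D_j=\int y_j$. So $\Phi_\gamma$ jumps by at most $\int\Delta_j$, and these bounds sum to $\int(y-\eta\gamma)^+$.

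Between arrivals, $\Phi_\gamma$ is a maximum of finitely many absolutely continuous functions. Almost everywhere its derivative equals that of each maximizer, so with $A=A(t)$,
\[
\Phi_\gamma'=\min\{m_t(t),U(A)\}-x(A)\le\min\{\gamma,U(A)\}-x(A).
\]
The claim follows by integration, since $\Phi_\gamma$ starts at zero and is nonnegative. \hfill$\blacksquare$

\begin{lemma}\label{lem:prefix}
Assume (A) or (B), and fix $t$ with $\mathcal I_t\ne\emptyset$. At every level $\gamma$, some prefix is a maximizer. The smallest such prefix $A_\gamma$ has the following properties.
\begin{enumerate}
\item $U(A_\gamma)$ is nonincreasing in $\gamma$.
\item $A_\gamma=\emptyset$ for $\gamma\ge\kappa p$.
\item $U(A_\gamma)\ge s$ for $\gamma<p$.
\end{enumerate}
\end{lemma}

\emph{Proof:} Under either assumption, every nonempty $A\subseteq\mathcal I_t$ satisfies
\begin{equation}\label{simple}
f_A=R(A)-\int_t^{e(A)}\min\{m_t(u),U(A)\}\,du .
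\end{equation}
The empty set is a prefix, so suppose that a nonempty $A$ is a maximizer. Under (A), adding all unfinished PEVs that depart by $e(A)$ gives a prefix and leaves the integral unchanged. Under (B), the integral is a concave function of $U(A)$. With $\sigma$ a supporting slope at $U(A)$, every $B\subseteq\mathcal I_t$ satisfies
\[
f_B-f_A\ge\sum_{i\in B}(R_i-\sigma U_i)-\sum_{i\in A}(R_i-\sigma U_i).
\]
So the prefix $B=\{i\in\mathcal I_t:R_i/U_i>\sigma\}$ is a maximizer.

1) For $A\subseteq B$, the difference $\min\{m_t,U_B\}-\min\{m_t,U_A\}$ is nondecreasing in $m_t$, and hence in $\gamma$. Thus $f_B-f_A$ is nonincreasing in $\gamma$, and $A_\gamma$ can only shrink.

2) Here $m_t\ge p$, so every $f_A\le0$ by (\ref{density}) and (\ref{simple}).

3) Here $m_t\le\gamma<p$. Under (A), the set that attains (\ref{oa}) has $f_A>0$, so $A_\gamma\ne\emptyset$ and $U(A_\gamma)=\infty$. Under (B), every proper subset $A$ of $\mathcal I_t$ satisfies
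\[
f_{\mathcal I_t}-f_A\ge R(\mathcal I_t\setminus A)-(T-t)(\gamma-U(A))^+>0,
\]
because $R(\mathcal I_t\setminus A)$ is positive and, by (\ref{density}), at least $(T-t)(p-U(A))$. Hence $A_\gamma=\mathcal I_t$. \hfill$\blacksquare$

\begin{theorem}\label{thm:repair}
Let $q>1$. On instances with no rate limits, and on instances with a common departure time and arbitrary finite limits, the modified algorithm has cost
\[
\Psi\le\frac{q^2}{2(q-1)}\,\Psi^* .
\]
On these instances it is therefore $2.32$-competitive for $q=1.46$ and $2$-competitive for $q=2$.
\end{theorem}

\emph{Proof:} Fix $t$ with $\mathcal I_t\ne\emptyset$, and write $N_\gamma=U(A_\gamma)$. By (\ref{prefix}), the integrand of Lemma~\ref{lem:level} for the maximizer $A_\gamma$ is
\[
G(\gamma)=\min\{s,N_\gamma\}-\min\{\gamma,N_\gamma\}.
\]
By Lemma~\ref{lem:prefix}, $G(\gamma)=s-\gamma$ for $\gamma<p$, and $G(\gamma)=0$ for $\gamma\ge\kappa p$.

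We claim that $\int_p^{\kappa p}G\,d\gamma\ge0$. Consider the level $\gamma=s$. If $N_s\le s$, then $G\ge0$ below this level and $G=0$ above it. If $N_s>s$, then Step 2 gives $s=qp$, which is the midpoint of $[p,\kappa p]$. In that case $G(\gamma)=s-\gamma$ for $\gamma\le s$ and $G(\gamma)\ge s-\gamma$ for $\gamma>s$, so the claim holds again. Using (\ref{speed}), we obtain
\[
2\int_0^\infty G\,d\gamma\ge2sp-p^2=s^2-(s-p)^2\ge\frac{\kappa}{q^2}\,s^2 .
\]
When $\mathcal I_t$ is empty, both $G$ and $s$ vanish.

As a function of $(t,\gamma)$, $G$ is measurable and bounded, with bounded support. We may therefore integrate over $t$, exchange the integrals and apply Lemma~\ref{lem:level}:
\[
\frac{\kappa}{q^2}\|s\|^2\le2\int_0^T\!\!\int_0^\infty(y-\eta\gamma)^+d\gamma\,dt=\frac{\kappa}{\kappa-1}\|y\|^2 .
\]
Since $\kappa-1=2(q-1)$ and $q^2/(2q-2)\ge1$, the theorem follows from (\ref{cost}). \hfill$\blacksquare$

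\section{Conclusions}\label{sec:end}
The competitive ratio of ORCHARD, as defined in \cite{tbz}, is $4q^2$, so its speed-up only worsens the worst case. With continuous updates and least-laxity priority, a short argument over rate levels gives the ratio $q^2/(2q-2)$, provided that the rates are unlimited or the departure time is common. When both limits and departure times are arbitrary, the maximizing sets need not be prefixes. We do not know whether any online algorithm attains $2.39$ in that generality.

\begin{thebibliography}{9}
\bibitem{tbz}
W.~Tang, S.~Bi and Y.~J.~Zhang, ``Online coordinated charging decision algorithm for electric vehicles without future information,'' arXiv:1310.3580, 2013.

\bibitem{yds}
F.~Yao, A.~Demers and S.~Shenker, ``A scheduling model for reduced CPU energy,'' in \emph{Proc. IEEE FOCS}, 1995, pp.~374--382.

\bibitem{bkp}
N.~Bansal, T.~Kimbrel and K.~Pruhs, ``Speed scaling to manage energy and temperature,'' \emph{J. ACM}, vol.~54, no.~1, 2007.

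\bibitem{win}
L.~Winschermann, A.~Antoniadis, M.~E.~T.~Gerards, G.~Hoogsteen and J.~Hurink, ``Relating electric vehicle charging to speed scaling with job-specific speed limits,'' arXiv:2309.06174, 2023.

\bibitem{awerbuch}
B.~Awerbuch, Y.~Azar, E.~F.~Grove, M.-Y.~Kao, P.~Krishnan and J.~S.~Vitter, ``Load balancing in the $L_p$ norm,'' in \emph{Proc. IEEE FOCS}, 1995, pp.~383--391.

\bibitem{gkp}
A.~Gupta, R.~Krishnaswamy and K.~Pruhs, ``Online primal-dual for non-linear optimization with applications to speed scaling,'' in \emph{Proc. WAOA}, 2012, pp.~173--186.

\bibitem{bckp}
N.~Bansal, H.-L.~Chan, D.~Katz and K.~Pruhs, ``Improved bounds for speed scaling in devices obeying the cube-root rule,'' \emph{Theory of Computing}, vol.~8, pp.~209--229, 2012.

\bibitem{horn}
W.~A.~Horn, ``Some simple scheduling algorithms,'' \emph{Naval Research Logistics Quarterly}, vol.~21, pp.~177--185, 1974.

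\bibitem{sllf}
N.~Chen, C.~Kurniawan, Y.~Nakahira, L.~Chen and S.~H.~Low, ``Smoothed least-laxity-first algorithm for EV charging,'' arXiv:2102.08610, 2021.
\end{thebibliography}
\end{document}
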